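\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\title{When is a local spectrum of an inhomogeneous\\ point process a spectrum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

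\begin{document}
\maketitle

\begin{abstract}
Ding, Yang and Shin write the pseudo-spectrum of an inhomogeneous point process as an average of local spectra, and state that each local spectrum is the spectrum of a second-order stationary point process. We study how far this holds for continuous positive intensity profiles and integrable reweighted covariances, assuming no moments beyond the second. In every dimension, we construct a smooth pair correlation function, equal to one outside a ball, that can be realized at a given intensity on every bounded window but not on the whole space. Conversely, for any number of types, we show that an integrable reweighted covariance that can be realized on growing windows is realized exactly by a stationary process once all intensities are strictly lowered. For univariate processes, the representation is therefore guaranteed at precisely those locations where the profile is below its maximum. It also follows that the supremum of the intensities at which a pair correlation function is realizable need not be attained.
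\end{abstract}

\section{Introduction}

Second-order intensity reweighted stationary (SOIRS) processes, introduced by \citet{BMW}, are a standard model for inhomogeneous point patterns. Their intensity varies in space while their pair correlation function is translation invariant. \citet{DYS} (hereafter DYS) placed these processes in a locally stationary framework and identified the limit of the expected periodogram, which they call the pseudo-spectrum. Its interpretation rests on their Theorem 3.1. According to that theorem, the pseudo-spectrum is a weighted average of local spectra, and each local spectrum belongs to a second-order stationary (SOS) point process. The only hypothesis is that the reweighted covariance is integrable.

The first assertion is an identity. The second is an existence statement, and it is an instance of the realizability problem: is a given pair $(\rho,g)$ the intensity and pair correlation function of some point process? \citet{AS} and \citet{KLS07} constructed realizations at small intensities. The latter authors formulated the problem as that of finding the supremum $\bar\rho$ of the intensities at which $g$ is realizable. \citet{KLS11} characterized realizability in the presence of a hard core or a bound on third moments. \citet{LM} relaxed the hard core to an integrability condition that requires few close pairs. Such conditions allow second moments to pass to weak limits, and hence allow a passage from bounded windows to $\R^d$. Without them, a limit of realizable moments need not be realizable. Example 3.12 of \citet{KLS11} shows this with zero intensity and unit product density, a pair that cannot be realized on any window of positive volume.

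The framework of DYS raises a question that these results do not answer. It supplies \emph{exact} realizations on arbitrarily large windows, with no control of higher moments, and asks for a realization on $\R^d$.

We show that none need exist. Section~\ref{sec:example} gives, in every dimension, a pair $(\rho,g)$ with $g-1$ smooth and compactly supported that is realizable on all bounded windows but not on $\R^d$. Thus the existence assertion of DYS is false as stated, even for a constant intensity. Section~\ref{sec:positive} shows that no worse failure is possible when $g-1$ is integrable: after an arbitrarily small reduction of all intensities, the same $g$ has a stationary realization. This holds for multivariate processes, for unbounded $g$, and whatever the zero set of $g$. Section~\ref{sec:SOIRS} combines the two results. For univariate processes with a continuous positive profile, it identifies exactly the locations at which the local representation is guaranteed. To our knowledge, both the example and the converse are new. Their proofs occupy Appendices~\ref{app:example} and~\ref{app:positive}.

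\section{Local spectra and realizability}

\subsection{Preliminaries}\label{sec:prelim}

We regard an $m$-variate point process as a point process on $E=\R^d\times\{1,\dots,m\}$. Integration on $E$ is with respect to Lebesgue measure times counting measure, and translations act on the first factor. A vector $\rho\in(0,\infty)^m$ is read as a function $\rho(x)$ of the type of $x\in E$. We write $\rho<\sigma$ if the inequality is strict in every coordinate.

A \emph{kernel} is a Borel function $f(x,y)$ on $E^2$ that is invariant under a common translation of $x$ and $y$. Equivalently, it is a matrix of functions $f^{(i,j)}$ of the lag. We set $\|f\|_1=\sum_{i,j}\int_{\R^d}|f^{(i,j)}|$. When $m=1$, we also write $f(x-y)$.

\begin{definition}
Let $\rho\in(0,\infty)^m$ and let $g\ge0$ be a symmetric, locally integrable kernel. A point process \emph{realizes} $(\rho,g)$ on $D\subset\R^d$ if its first two factorial moment measures over $D$ are $\rho(x)\,dx$ and $\rho(x)\rho(y)g(x,y)\,dx\,dy$. The pair is \emph{approximable} if these two measures on $E$ and $E^2$ are the vague limits of the corresponding measures of some sequence of point processes.
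\end{definition}

A realization is automatically simple, and a realization on $\R^d$ is SOS. We reserve the word \emph{stationary} for a translation invariant law. A pair that is realizable on every bounded window is approximable. Independent thinning lowers the intensity and preserves $g$.

\subsection{The local representation}

Let $Q=[-1/2,1/2]^d$ and $D_n=\prod_{l=1}^d[-A_l/2,A_l/2]$, where $A=A(n)$ and $\min_lA_l\to\infty$. The symbols $\odot$ and $\oslash$ stand for entrywise multiplication and division. Throughout, a \emph{profile} is a continuous function $\lambda:Q\to(0,\infty)^m$.

\begin{definition}[DYS, Definition 2.1]
A \emph{locally stationary SOIRS process} with profile $\lambda$ and reweighted covariance $L_2=(\ell_2^{(i,j)})$ is a sequence of simple $m$-variate processes $X_n$ on $D_n$, where $X_n$ has intensity $\lambda(\cdot\oslash A)$ and pair correlation functions $g^{(i,j)}=1+\ell_2^{(i,j)}$.
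\end{definition}

For integrable $L_2$, the local spectrum at $\ub\in Q$ and the pseudo-spectrum for a taper $h$ are
\[
F^{\ub}=(2\pi)^{-d}\diag\lambda(\ub)+\{\lambda(\ub)\lambda(\ub)^\top\}\odot\mathcal F^{-1}(L_2),
\qquad
F_h=\frac{\int_Q h(\ub)^2F^{\ub}\,d\ub}{\int_Q h(\ub)^2\,d\ub},
\]
where $\mathcal F^{-1}$ is the inverse Fourier transform. The spectrum of a simple SOS process determines its complete covariance, and therefore its intensity (the atom at lag zero) and its pair correlation function. Hence
\begin{equation}\label{eq:equiv}
F^{\ub}\text{ is the spectrum of a simple SOS process}
\iff(\lambda(\ub),g)\text{ is realizable on }\R^d.
\end{equation}

DYS (Appendices A.1 and C.1) argue for the right-hand side by reweighting $X_n$ to unit intensity and then to intensity $\lambda(\ub)$. To raise an intensity, they superpose $k$ independent copies and thin. However, superposition multiplies both the intensity and the covariance intensity by $k$, so it replaces $L_2$ by $L_2/k$. In addition, the resulting process lives only on $D_n$. A different argument is therefore needed.

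\section{The range of the local representation}

\subsection{An example that is realizable only on bounded windows}\label{sec:example}

\begin{theorem}\label{thm:example}
Let $m=1$. For every $d\ge1$ and $\rho>0$, there is an even function $g\ge0$ with $g-1\in C_c^\infty(\R^d)$ such that:
\begin{itemize}
\item[(i)] $(\rho,g)$ is realizable on every bounded window;
\item[(ii)] no point process, stationary or not, realizes $(\rho,g)$ on $\R^d$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:example}.\end{proof}

The zeros of $g$ force any realization to split into isolated clusters, each lying close to an arithmetic progression. The occupation numbers of a cluster are the coefficients of an integer polynomial. On $\R^d$, the second moments force all these polynomials to vanish at $e^{3\pi i/4}$, and they also force some of them not to vanish at its algebraic conjugate $e^{\pi i/4}$. This is impossible. On a bounded window the first constraint can be evaded, by a modification of the clusters whose probability grows exponentially across the window.

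\subsection{Realizability at all smaller intensities}\label{sec:positive}

\begin{theorem}\label{thm:positive}
Let $d,m\ge1$. Suppose that $(\sigma,g)$ is approximable and $\|g-1\|_1<\infty$. Then, for every $\rho\in(0,\infty)^m$ with $\rho<\sigma$, some stationary simple point process realizes $(\rho,g)$ on $\R^d$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:positive}.\end{proof}

A weak limit of the approximating processes has the right intensity, but it may lose pairs that are carried by rare dense configurations. These pairs cannot in general be restored by adding an independent process, which would create pairs at lags where $g$ vanishes. We insert them by local surgery on the limit, and use the margin $\sigma-\rho$ to cancel the side effects exactly.

For the function $g$ of Theorem~\ref{thm:example}, Theorem~\ref{thm:positive} and thinning show that the positive intensities realizable on $\R^d$ form the open interval $(0,\rho)$. Thus the supremum $\bar\rho$ of \citet{KLS07} can be finite and not attained, even for a smooth $g$ of finite range.

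\begin{remark}
Approximability is equivalent to the positivity condition of \citet{KLS11}: every nonnegative quadratic polynomial of the configuration, with continuous compactly supported coefficients, has a nonnegative formal expectation. Indeed, the condition passes to vague limits. Conversely, a pair outside the vague closure of the convex set of moment pairs is separated from it by such a polynomial, by the Hahn--Banach theorem. For $m=1$ and integrable $g-1$, this condition therefore determines $\bar\rho$ without a hard core or a moment bound.
\end{remark}

The integrability hypothesis of Theorem~\ref{thm:positive} cannot be dropped.

\begin{proposition}\label{prop:nonint}
Let $m=1$ and $d\ge1$. There is a bounded smooth $g$ such that, for every $\rho>0$, the pair $(\rho,g)$ is realizable on every bounded window but has no stationary realization.
\end{proposition}
\begin{proof}See Appendix~\ref{app:nonint}.\end{proof}

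\subsection{Consequences for SOIRS processes}\label{sec:SOIRS}

\begin{theorem}\label{thm:SOIRS}
Let $\lambda$ be a profile and let $\ub\in Q$.
\begin{itemize}
\item[(i)] Suppose that $\lambda(\ub)<\lambda(\vb)$ for some $\vb\in Q$. Then, for every locally stationary SOIRS process with profile $\lambda$ and integrable $L_2$, $F^{\ub}$ is the spectrum of a stationary simple point process.
\item[(ii)] Suppose that $\lambda^{(j)}(\ub)=\max_Q\lambda^{(j)}$ for some $j$. Then there is a locally stationary SOIRS process with profile $\lambda$ and smooth, compactly supported $L_2$ for which $F^{\ub}$ is not the spectrum of any simple SOS process.
\end{itemize}
When $m=1$, exactly one of the two cases occurs.
\end{theorem}

\begin{proof}
(i) Put $\vb_n=\{1-(\min_lA_l)^{-1/2}\}\vb$ and translate $X_n$ by $-\vb_n\odot A$. The translated windows exhaust $\R^d$, and the intensities converge to $\lambda(\vb)$ locally uniformly. Hence $(\lambda(\vb),g)$ is approximable, for every $\vb\in Q$. Now apply Theorem~\ref{thm:positive} and \eqref{eq:equiv}.

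(ii) Take $g$ from Theorem~\ref{thm:example} with $\rho=\max_Q\lambda^{(j)}$. For the $j$th component of $X_n$, thin a realization on $D_n$ with retention probability $\lambda^{(j)}(\cdot\oslash A)/\rho$. Let the other components be independent Poisson processes. The $j$th component of an SOS process with spectrum $F^{\ub}$ would realize $(\rho,g)$ on $\R^d$, which is impossible.
\end{proof}

DYS also use an intensity reweighted process, that is, a realization of $g$ with all intensities equal to one. The proof above applies to it as well. It also tells us when the second-order structure of a univariate SOIRS process is that of a thinned stationary process.

\begin{corollary}
Consider locally stationary SOIRS processes with profile $\lambda$ and integrable $L_2$.
\begin{itemize}
\item[(i)] If $\lambda(\vb)>(1,\dots,1)^\top$ for some $\vb$, an intensity reweighted process exists on $\R^d$. If $\max_Q\lambda^{(j)}\le1$ for some $j$, it fails to exist for some such SOIRS process.
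\item[(ii)] Let $m=1$ and $0<p<1$. There is a single stationary process that has, for every $n$, an independent thinning on $D_n$ with intensity $p\lambda(\cdot\oslash A)$ and reweighted covariance $L_2$. For $p=1$, this fails for some such SOIRS process, whatever the profile.
\end{itemize}
\end{corollary}

\begin{proof}
For the positive statements, use Theorem~\ref{thm:positive} with $\rho=(1,\dots,1)^\top$ and with $\rho=p\max_Q\lambda$. For the negative ones, take the process in Theorem~\ref{thm:SOIRS}(ii). In either case we would obtain a realization of the function $g$ of Theorem~\ref{thm:example} on $\R^d$ with intensity at least $\max_Q\lambda^{(j)}$. Thinning it contradicts Theorem~\ref{thm:example}(ii).
\end{proof}

\begin{remark}\label{rem:moments}
Suppose that the counts of $X_n$ in unit cubes have uniformly bounded moments of some order greater than two. Their squares are then uniformly integrable, no pairs are lost in Lemma~\ref{lem:limit}, and every $F^{\ub}$ is a spectrum. This is the classical compactness argument. It applies under Assumption 4.2 of DYS with $k\ge3$, and in particular in the setting of their consistency theorems. Without that assumption, Theorem~\ref{thm:positive} with $\rho\uparrow\lambda(\ub)$ still shows that every $F^{\ub}$ is a uniform limit of spectra. In particular, $F_h$ is always nonnegative definite.
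\end{remark}

\section{Concluding remarks}

For a univariate pair correlation function with $g-1$ integrable, realizability on all bounded windows and stationary realizability have the same critical intensity. They can differ at that intensity, however smooth and short-ranged $g$ is. This determines the range of the local representation for univariate SOIRS processes with continuous positive profiles.

Three questions remain open. For $m\ge2$, Theorem~\ref{thm:SOIRS} does not cover locations at which $\lambda(\ub)$ is not strictly dominated and yet maximizes no coordinate. The realization in Theorem~\ref{thm:positive} is a countable mixture, and we do not know whether it can be chosen ergodic. Finally, our example uses the zeros of $g$, and we do not know whether one exists with $\inf g>0$.

\appendix

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

By rescaling space, it suffices to treat one value of $\rho$. Three ingredients have precedents. Rare dense configurations appear in Example 3.12 of \citet{KLS11}. Slowly varying test functions are used to derive almost sure identities by \citet{GP}. Integer values are played against the vanishing of a spectrum by \citet{BSW}.

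\subsection{The pair correlation function}

A \emph{cluster} is a finite counting measure $Y$ on $\R^d$. For a finite signed measure $\Lambda$ on clusters, put
\[
M_1(\Lambda)=\int Y\,\Lambda(dY),\qquad M_2(\Lambda)=\int Y\otimes Y\,\Lambda(dY).
\]
Let $\Lambda*\Lambda'$ be the image of $\Lambda\otimes\Lambda'$ under the convolution of clusters, $(Y,Y')\mapsto\sum_{y\in Y,\,y'\in Y'}\delta_{y+y'}$. This product is commutative and associative, and $M_j(\Lambda*\Lambda')=M_j(\Lambda)*M_j(\Lambda')$ for $j=1,2$. We write $\tau_z$ for the translation of $\R^{2d}$ by $(z,z)$.

Fix an integer $k>d/2$ and let $e$ be the first coordinate vector. Let $\phi$ be a smooth probability density supported in the ball of radius $1/(8k)$, and let $\phi_1=\phi(\cdot-4e)$. Denote by $[a,b]$ the law of a cluster of $a+b$ independent points, $a$ with density $\phi$ and $b$ with density $\phi_1$. Set
\[
S=[1,0],\qquad B=[2,2],\qquad \Delta=2[1,0]+2[2,3]-3[2,2].
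\]
The integrals of $a$, $b$, $ab$, $a(a-1)$ and $b(b-1)$ against $\Delta$ are $0,0,0,-2$ and $6$. Thus $M_1(\Delta)=0$ and $M_2(\Delta)=6\phi_1\otimes\phi_1-2\phi\otimes\phi$. The substitution $z\mapsto z-4e$ in the first term gives
\begin{equation}\label{eq:invisible}
\int_{\R^d}3^{z_1/4}\,\tau_zM_2(\Delta)\,dz=0 .
\end{equation}

Let $R$ be the law of the one-point cluster $\delta_{Je}$, where $J\in\{0,\dots,2k\}$ has generating function $p(t)^k$ with
\[
p(t)=\frac{1+\sqrt2\,t+t^2}{2+\sqrt2}.
\]
Let $\xi$ be the density of the single point of a cluster with law $R*S^{*k}$. Define
\[
\mu=\tfrac12M_1(R*B^{*k}),\qquad M=\tfrac12\{M_2(R*B^{*k})+\xi\otimes\xi\}.
\]
Both $\xi$ and $\mu$ are smooth, and are supported within distance $1/8$ of $\{0,e,\dots,6ke\}$. Put $N=6k+1$.

Let $Z$ be the Mat\'ern hard-core process obtained from a unit rate Poisson process by deleting every point that has a neighbour within distance $5N$. It has intensity $\kappa>0$ and a bounded pair correlation function $g_Z$, which is $0$ at distances up to $5N$ and $1$ beyond $10N$. Put $\rho=\kappa\int\mu$ and define $g$ by
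\begin{equation}\label{eq:gdef}
\rho\,\delta(x-y)+\rho^2g(x-y)
=\kappa\int\tau_zM\,dz+\kappa^2\iint g_Z(z-z')\mu(x-z)\mu(y-z')\,dz\,dz' .
\end{equation}
The diagonal part of the first term on the right is $\rho\,\delta(x-y)$. Its off-diagonal part has a $C_c^\infty$ density in $x-y$. Indeed, the difference of two distinctly labelled points of a cluster with law $R*B^{*k}$ is a sum of $k$ independent bounded vectors, at least one of which has a smooth density. The second term is $\rho^2$ plus a $C_c^\infty$ function of $x-y$. Hence $g\ge0$ is even and $g-1\in C_c^\infty$.

We record the supports. In the first term, $x-y$ is within $1/4$ of $\{-6ke,\dots,6ke\}$, so that $\|x-y\|<N$. In the second term, $\|x-y\|\ge3N$.

\subsection{Realization on a bounded window}

Let $D$ be bounded, and choose $L$ with $D\subset\{|x_1|\le L-N\}$. Put $\eta(z)=\varepsilon\,3^{(z_1+L)/4}$, where $\varepsilon>0$ is so small that $\varepsilon\le\eta(z)\le1/3$ for $|z_1|\le L$. For such $z$,
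\[
B_z:=B+\eta(z)\Delta-\varepsilon S=\{1-3\eta(z)\}B+2\eta(z)[2,3]+\{2\eta(z)-\varepsilon\}S
\]
is a positive measure. Let $W=\sum_{j=0}^{k-1}B^{*(k-1-j)}*(\varepsilon S)^{*j}$, so that $(B-\varepsilon S)*W=B^{*k}-\varepsilon^kS^{*k}$. Let $\Xi_K$ be the law of $K$ independent points with density $\xi$. In particular, $\Xi_1=R*S^{*k}$. Fix an integer $K\ge1+\varepsilon^{-k}$ and define
\begin{align}
\Lambda_z&=R*B^{*k}+\eta(z)\,\Delta*R*W+\frac{\Xi_K}{K(K-1)}-\frac{\Xi_1}{K-1}\label{eq:L1}\\
&=R*B_z*W+\Big(\varepsilon^k-\frac1{K-1}\Big)\Xi_1+\frac{\Xi_K}{K(K-1)}.\label{eq:L2}
\end{align}
By \eqref{eq:L2}, $\Lambda_z$ is positive. By \eqref{eq:L1}, its mass is at most $1+\eta(z)/(1-\varepsilon)<2$, and
\[
M_1(\tfrac12\Lambda_z)=\mu,\qquad
M_2(\tfrac12\Lambda_z)=M+\tfrac12\eta(z)\,M_2(\Delta)*M_2(R*W).
\]
Independently for each $z\in Z$ with $|z_1|\le L$, draw a cluster from $\frac12\Lambda_z$, taking it empty with the remaining probability, and translate it by $z$. Let $X$ be the union of these clusters.

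All clusters occurring in \eqref{eq:L1} lie in the open ball of radius $N$. When we compute moments of $X$ on $D$, the integrals over $z$ may therefore be extended to $\R^d$. The intensity is $\rho$. Pairs from different clusters give the second term of \eqref{eq:gdef}. Pairs within a cluster give the first, because the contribution of $\eta$ vanishes by \eqref{eq:invisible}. This proves (i).

\subsection{Nonexistence on the whole space}

Suppose that $X$ realizes $(\rho,g)$ on $\R^d$. Almost surely, every difference of two points of $X$ is within $1/4$ of $\{-6ke,\dots,6ke\}$ or has norm at least $3N$. Hence the relation $\|x-y\|\le N$ is an equivalence relation $x\sim y$ on $X$, with finite classes.

Let $n(r)$ be the integer nearest to $r_1$. For $x\sim y\sim x'$, the integer $n(x-y)+n(y-x')-n(x-x')$ has modulus at most $3/4$, so it is zero. Choose a point $x_C$ in each class $C$ and put
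\[
P_C(t)=\sum_{x\in C}t^{\,n(x-x_C)}\in\Z[t,t^{-1}].
\]
Take a real $\psi\in C_c^\infty(\R^d)$ that equals one near the origin, and let $\psi_T=\psi(\cdot/T)$. For $|\theta|=1$, set
\[
H_T(\theta)=\sum_{x\sim y}\theta^{\,n(x-y)}\psi_T(x)\psi_T(y)
=\sum_C\Big|\sum_{x\in C}\theta^{\,n(x-x_C)}\psi_T(x)\Big|^2,
\]
where the first sum includes $x=y$. Its expectation is determined by the first term of \eqref{eq:gdef}. With $Y$ distributed as $R*B^{*k}$,
\begin{equation}\label{eq:EH}
\Ex H_T(\theta)=\frac\kappa2\int\bigg\{\Ex\Big|\int\theta^{\,n(y)}\psi_T(z+y)\,Y(dy)\Big|^2
+\Big|\int\theta^{\,n(y)}\psi_T(z+y)\,\xi(y)\,dy\Big|^2\bigg\}dz .
\end{equation}

First let $\theta=\zeta=e^{3\pi i/4}$, so that $2+2\zeta^4=0$ and $p(\zeta)=0$. The function $n$ is additive over the convolution factors of $Y$ and of $\xi$. Thus each of the complex measures $\zeta^{n(y)}Y(dy)$ and $\zeta^{n(y)}\xi(y)\,dy$ has $k$ convolution factors of total mass zero, and so annihilates polynomials of degree less than $k$. Their supports and total variations are uniformly bounded. By Taylor's formula, the integrand in \eqref{eq:EH} is $O(T^{-2k})$, and it vanishes outside a set of volume $O(T^d)$. Since $2k>d$, we get $\Ex H_T(\zeta)\to0$. By Fatou's lemma, almost surely $P_C(\zeta)=0$ for all $C$.

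The minimal polynomial of $\zeta$ over the rationals is $t^4+1$. Therefore $P_C(\zeta')=0$ for $\zeta'=e^{\pi i/4}$ as well. We may then replace $\psi_T(x)$ by $\psi_T(x)-\psi_T(x_C)$ in the second expression for $H_T(\zeta')$, which gives
\[
\Ex H_T(\zeta')\le\frac{N^2\|\nabla\psi\|_\infty^2}{T^2}\;\Ex\sum_{C:\,C\cap\supp\psi_T\ne\emptyset}|C|^2=O(T^{d-2}).
\]
The last step uses that $g$ is bounded. On the other hand, the second term of \eqref{eq:EH} gives
\[
\liminf_{T\to\infty}T^{-d}\,\Ex H_T(\zeta')\ge\frac\kappa2\,|p(\zeta')|^{2k}\int\psi^2>0 .
\]
This contradiction proves (ii). \hfill$\Box$

\section{Proof of Theorem \ref{thm:positive}}\label{app:positive}

The notation of Appendix~\ref{app:example} is not used here. Subsets of $\R^d$ and functions on $\R^d$ are lifted to $E$ by ignoring the type. A \emph{lag set} is a set $B\subset E^2$ whose indicator is a symmetric kernel, and $|B|=\|\one_B\|_1$. For a cube $H\subset\R^d$, $|H|$ is its volume. We put $q=\rho/\sigma$ and fix $c\in(0,1]$ with $(1+c)^2\max q\le1$.

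\subsection{The weak limit and the lost pairs}

\begin{lemma}\label{lem:limit}
There is a stationary process $P$ that realizes a pair $(\sigma,g_0)$, where $\nu:=g-g_0$ satisfies $\nu\ge0$ and $\|\nu\|_1<\infty$. Moreover, for every nonnegative $\chi\in C_c(\R^d)$, there is a finite measure $\Pi$ on the probability measures on $\supp\chi\times\{1,\dots,m\}$ such that
\begin{equation}\label{eq:cp}
\rho(x)\rho(y)\chi(x)\chi(y)\nu(x,y)\,dx\,dy=\int\xi\otimes\xi\;\Pi(d\xi).
\end{equation}
\end{lemma}

\begin{proof}
Let $N_n$ be the approximating processes. Translate $N_n$ by an independent vector that is uniform on $[-k_n,k_n]^d$. For constant $k_n$, this preserves the vague convergence of the two moment measures. By a diagonal argument, the same is true if $k_n\to\infty$ slowly enough.

The translated processes, still denoted by $N_n$, are tight because their first moments are locally bounded. Pass to a subsequence with a weak limit $P$. The total variation distance between the laws of $N_n$ and of any fixed translate tends to zero, so $P$ is stationary. Since second moments are locally bounded, $P$ has intensity $\sigma$. By Fatou's lemma, its second factorial moment measure is at most $\sigma(x)\sigma(y)g(x,y)\,dx\,dy$. This gives a symmetric kernel $g_0$ with $0\le g_0\le g$.

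For a cube $H$, the variance of $\sum_{x\in P\cap H}1/\sigma(x)$ is nonnegative. Therefore
\[
\iint_{H\times H}\nu\le|H|\Big(\sum_i\sigma_i^{-1}+\|g-1\|_1\Big).
\]
Dividing by $|H|$ and letting $H$ grow shows that $\|\nu\|_1<\infty$.

The measures of the form $\int\xi\otimes\xi\,d\Pi$ form a weakly closed cone, because $\xi$ ranges over a compact space and the mass of such a measure equals that of $\Pi$. Let $N_n'=q\chi N_n$ and $P'=q\chi P$. Then $\Ex N_n'\otimes N_n'$ converges to $\Ex P'\otimes P'$ plus the left side of \eqref{eq:cp}. Let $\beta_j$ be a continuous function of the total mass, with values in $[0,1]$, equal to $0$ below $j$ and to $1$ above $j+1$. Convergence in law gives
\[
\Ex\{1-\beta_j(N_n')\}N_n'\otimes N_n'\to\Ex\{1-\beta_j(P')\}P'\otimes P'.
\]
Hence the left side of \eqref{eq:cp} equals $\lim_j\lim_n\Ex\,\beta_j(N_n')N_n'\otimes N_n'$, which lies in the cone.
\end{proof}

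Note that $\|g_0-1\|_1<\infty$. We fix Borel versions with $0\le g_0\le g$ everywhere. Let $V$ be the space of symmetric kernels $f$ for which
\[
\|f\|=\|f\|_1+\inf\{t\ge0:|f|\le tg\text{ a.e.}\}
\]
is finite. Let $V_0$ consist of those $f\in V$ with $|f|\le tg_0$ for some $t$. Define
\[
\cC=\{f\in V:(\rho,g_0+f)\text{ has a stationary realization}\}.
\]
We must show that $\nu\in\cC$. Thinning $P$ shows that $0\in\cC$. Mixing laws shows that $\cC$ contains every countable convex combination of a bounded sequence of its elements. In particular, $\cC$ is convex, and
\[
\cT=\{f\in V:\dist(tf,\cC)=o(t)\text{ as }t\downarrow0\}
\]
is a closed convex cone. Below, constants $C$ depend only on $\rho,\sigma,c,g$ and $g_0$.

\subsection{Local surgery}

A \emph{surgery} is a pair $(Y,u)$, where $Y$ is a finite configuration in $E$ and $u:E\to[-c,1]$ is an integrable function with
\begin{equation}\label{eq:adm}
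1-u(y)\le2g_0(x,y)\qquad(x\in Y,\ y\in E).
\end{equation}
Informally, it inserts $Y$ and multiplies the retention probability at $y$ by $1-u(y)$. One valid choice is
\[
u_Y(y)=1-\prod_{x\in Y}\{g_0(x,y)\wedge1\},\qquad\text{for which}\quad 0\le u_Y(y)\le1\wedge\sum_{x\in Y}|g_0(x,y)-1| .
\]

Let $\mu$ be a finite measure on a measurably parametrized family of surgeries. Its \emph{size} is
\[
\epsilon(\mu)=\int(1+\|u\|_1)(\|u\|_1+|Y|)\,d\mu .
\]
Let $\tilde\mu$ be the integral of the translates of $\mu$ over $\R^d$, and write $\langle\cdot\rangle$ for integration against $\tilde\mu$. For $x\in E$, define $\langle\cdot\rangle_x$ as follows: sum over the translates of a surgery that bring a point of $Y$ to $x$, integrate against $\mu$, and divide by $\rho(x)$. Thus
\[
\Big\langle\sum_{x\in Y}F(x,Y,u)\Big\rangle=\int\langle F(x,Y,u)\rangle_x\,\rho(x)\,dx .
\]
We only use measures $\mu$ of finite size for which there is a $\pi\in V$ with
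\[
\Big\langle\sum^{\ne}_{x,y\in Y}\delta_{(x,y)}\Big\rangle=\rho(x)\rho(y)\pi(x,y)\,dx\,dy .
\]
Put
\[
a(x)=\langle1\rangle_x,\qquad\bar u(x)=\langle u(x)\rangle,\qquad s(x,y)=\langle u(x)u(y)\rangle,\qquad w(x,y)=\langle u(y)\rangle_x .
\]
The first two depend only on the type of $x$. The first-order effect of $\mu$ will be $\Phi(\mu)=\pi+\Phi_0(\mu)$, where
\begin{align}
\Phi_0(\mu)&=g_0\{s-a(x)-a(y)\}+\{a(x)-w(x,y)\}+\{a(y)-w(y,x)\}\label{eq:Phi1}\\
&=g_0s-(g_0-1)\{a(x)+a(y)\}-w(x,y)-w(y,x).\label{eq:Phi2}
\end{align}
The values of $a$ and $|\bar u|$, and the $L^1$ and $L^\infty$ norms of $s$ and $w$, are at most $C\epsilon(\mu)$. By \eqref{eq:adm},
\begin{equation}\label{eq:cross}
0\le a(x)-w(x,y)\le2a(x)g_0(x,y).
\end{equation}
Using \eqref{eq:Phi1} for the pointwise bound and \eqref{eq:Phi2} for the integral, we obtain
\begin{equation}\label{eq:Phibound}
\Phi_0(\mu)\in V_0,\qquad\|\Phi_0(\mu)\|\le C\epsilon(\mu).
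\end{equation}

\begin{lemma}\label{lem:surgery}
There is an $\epsilon_0>0$ such that, whenever $\epsilon=\epsilon(\mu)\le\epsilon_0$,
\[
\dist(\Phi(\mu),\cC)\le C\epsilon(\epsilon+\|\pi\|).
\]
Consequently, $\Phi(\mu)\in\cT$ for every $\mu$ of finite size.
\end{lemma}

\begin{proof}
For a surgery, put $v=u_++u_-/c\in[0,1]$ and $b=v-u=(1+c)v\one_{\{u<0\}}$. Take a Poisson process of surgeries with intensity $\tilde\mu$, independent of $P$. Each surgery \emph{claims} each point $y$ of $P$, and each point $y$ inserted by another surgery, independently with probability $v(y)$.

An unclaimed point has weight $1$. A point $y$ of $P$ that is claimed by exactly one surgery has weight $(1+c)\one_{\{u(y)<0\}}$, where $u$ belongs to that surgery. All other points have weight $0$. We keep the inserted points of weight $1$. We keep each $y\in P$ independently with probability $q(y)\beta(y)$ times its weight, where $\beta$ depends only on the type. The resulting process is stationary.

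Write $v_x=v(x)$ and $b_x=b(x)$. We use the marking theorem and the Mecke formula for Poisson processes \citep{LP}. The intensity equals $\rho$ if
\begin{equation}\label{eq:beta}
e^{-\langle v_x\rangle}\{\beta(x)(1+\langle b_x\rangle)+a(x)\}=1 .
\end{equation}
This defines $\beta$, and $\beta=1+\bar u-a+O(\epsilon^2)$. For small $\epsilon_0$ we have $0\le\beta\le1+c$, so the retention probabilities are at most one.

Consider two points $x,y$, with labels $\alpha,\alpha'$ equal to $1$ for a point of $P$ and $0$ for an inserted point. The surgeries of the Poisson process that claim only $x$, only $y$, or both, form three independent Poisson processes. The expected product of the two weights is therefore
\[
W_{\alpha\alpha'}=e^{-\langle v_x+v_y-v_xv_y\rangle}
\Big[\{1+\alpha\langle b_x(1-v_y)\rangle\}\{1+\alpha'\langle b_y(1-v_x)\rangle\}+\alpha\alpha'\langle b_xb_y\rangle\Big].
\]
The surgeries that insert $x$ or $y$ are treated separately, by the Mecke formula. The pair correlation function $g'$ of the new process is the sum of the following terms:
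\begin{center}
\begin{tabular}{ll}
both points from $P$: & $g_0\,\beta(x)\beta(y)W_{11}$;\\[2pt]
$x$ inserted, $y$ from $P$: & $\beta(y)\{\langle1-v_y\rangle_xW_{01}+\langle b_y\rangle_xW_{00}\}$;\\[2pt]
$y$ inserted, $x$ from $P$: & the same with $x$ and $y$ exchanged;\\[2pt]
inserted by different surgeries: & $\langle1-v_y\rangle_x\langle1-v_x\rangle_yW_{00}$;\\[2pt]
inserted by one surgery: & $\pi W_{00}$.
\end{tabular}
\end{center}

Let $\cA$ be the Banach algebra, under pointwise multiplication, of kernels that are the sum of a function of the two types (the \emph{constant part}) and a kernel in $L^1\cap L^\infty$. Every bracket above is $O(\epsilon)$ in $\cA$. Since $1-v+b=1-u$, expanding in $\cA$ gives $W_{11}=1-\bar u(x)-\bar u(y)+s+O(\epsilon^2)$, and hence
\[
\beta(x)\beta(y)W_{11}=1+s-a(x)-a(y)+O(\epsilon^2).
\]
The brackets $\langle1-v_y\rangle_x$ and $\langle b_y\rangle_x$ are nonnegative and add up to $a(x)-w(x,y)$. By \eqref{eq:cross}, both are at most $C\epsilon g_0$. It follows that
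\[
g'=g_0+\Phi(\mu)+g_0e_1+e_2+\pi e_3,
\]
where $e_1$ and $e_2$ are $O(\epsilon^2)$ in $\cA$, $|e_2|\le C\epsilon^2g_0$, and $|e_3|\le C\epsilon$. This gives the required bound relative to $g$.

For the $L^1$ bound, we compute $g'$ modulo integrable kernels. This amounts to replacing $g_0$ by $1$, $\pi$ by $0$, and each bracket by its constant part. The five terms then add up to the product of the left sides of \eqref{eq:beta} at $x$ and at $y$, which is $1$. Since $g_0+\Phi(\mu)-1$ is also integrable, $e_1+e_2$ has constant part zero. Thus $g_0e_1+e_2=(g_0-1)e_1+(e_1+e_2)$ has $L^1$ norm $O(\epsilon^2)$.

The last assertion follows by applying the bound to $t\mu$ and letting $t\downarrow0$.
\end{proof}

For $0\le\psi\in V$, let $\mathsf d_\psi$ be the following measure on two-point configurations $Y=\{x,y\}$. The point $x$ runs over the $m$ points at the origin, and $y$ is drawn from $\frac12\rho(x)\rho(y)\psi(x,y)\,dy$. Attaching the function $u_Y$ gives a measure on surgeries, again denoted by $\mathsf d_\psi$, with
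\begin{equation}\label{eq:dimer}
\pi=\psi,\qquad\epsilon(\mathsf d_\psi)\le C\|\psi\|_1 .
\end{equation}

\subsection{Three families of perturbations}

The lost pairs can be restored approximately, and in any quantity.

\begin{lemma}\label{lem:burst}
For every $\gamma\ge0$, we have $\dist(\gamma\nu,\cC)=0$.
\end{lemma}

\begin{proof}
Take $\chi$ as in Lemma~\ref{lem:limit} with $\int_{\R^d}\chi^2=1$, and put $\kappa(x,y)=\int\chi(x-z)\chi(y-z)\,dz\le1$. By dilating $\chi$, we can make $\|(1-\kappa)\nu\|_1$ as small as we wish.

Define $\mu_K$ by drawing $\xi$ from $\gamma\Pi/\{K(K-1)\}$, letting $Y$ consist of $K$ independent points with law $\xi$, and taking $u=u_Y$. By \eqref{eq:cp}, it has $\pi=\gamma\kappa\nu$. For every $R>0$, $\|u_Y\|_1$ is at most $m$ times the volume of the $R$-neighbourhood of $\supp\chi$, plus $K$ times the integral of $|g_0-1|$ over lags longer than $R$. Hence $\sup_Y\|u_Y\|_1=o(K)$, and $\epsilon(\mu_K)\to0$ as $K\to\infty$.

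The measure $\mu_K+\mathsf d_{\gamma(1-\kappa)\nu}$ therefore has $\pi=\gamma\nu$ and arbitrarily small size. The claim follows from Lemma~\ref{lem:surgery} and \eqref{eq:Phibound}.
\end{proof}

Next, the pairs that are present in $P$ can be adjusted in either direction. The delicate case is the removal of pairs at lags where most pairs lie in crowded regions.

\begin{lemma}\label{lem:tangent}
We have $V_0\subset\cT$.
\end{lemma}

\begin{proof}
\emph{Step 1: there are increasing lag sets $G_n$, covering almost every lag, such that $f\one_{G_n}\in\cT$ for all $f\in V_0$.}

Take an independent, uniformly shifted grid of cubes with integer side $R$. Let $\sigma(x)\sigma(y)g_{R,j}$ be the density of those pairs of $P$ that lie in a common cube containing at most $j$ points. As $j\to\infty$, $g_{R,j}$ increases a.e.\ to $g_0\prod_l(1-|r_l|/R)_+$, where $r$ is the lag. So the countably many sets $G_{R,j}=\{g_{R,j}\ge g_0/2\}$ cover almost every lag.

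If $f\in V_0$ vanishes outside $G_{R,j}$, then $f=\theta g_{R,j}$ for a bounded symmetric kernel $\theta$. Thin $P$ independently in different cubes. In a cube with more than $j$ points, use independent Bernoulli$(q(x))$ retention indicators $\eta_x$. In any other cube, multiply their joint law by
\[
1+\frac t2\sum^{\ne}_{x,y}\theta(x,y)\frac{\{\eta_x-q(x)\}\{\eta_y-q(y)\}}{\{1-q(x)\}\{1-q(y)\}},
\]
as in \citet{Bah}. For small $t$, this is a probability density. It gives $\Ex\eta_x=q(x)$ and $\Ex\eta_x\eta_y=q(x)q(y)\{1+t\theta(x,y)\}$. The thinned process realizes $(\rho,g_0+tf)$, so $f\in\cT$. Now enumerate the sets $G_{R,j}$ and let $G_n$ be the union of the first $n$.

\emph{Step 2: every nonnegative $\psi\in V_0$ belongs to $\cT$.}

The kernel $\psi\one_{G_n}+\Phi(\mathsf d_{\psi\one_{G_n^c}})$ belongs to $\cT$. By \eqref{eq:Phibound} and \eqref{eq:dimer}, its distance from $\psi$ is at most $C\|\psi\one_{G_n^c}\|_1$, which tends to zero.

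\emph{Step 3: removing pairs on a small lag set.}

Thin $P$ independently to intensity $\rho$, restrict it to a cube $H$, and replace the result by $\emptyset$ if it has more than $K$ points. Call this configuration $Y$, and let $\mu^*$ be the law of $(Y,u_Y)$. Uniformly in $K$,
\[
\bar u\le|H|+\int_H\int_{H^c}\rho(x)|g_0(x,y)-1|\,dy\,dx=|H|\{1+o(1)\}
\]
as $H$ grows. Also, $a\to|H|$ as $K\to\infty$. We can therefore fix $H$ and $K$ so that $a-\bar u/2\ge1$ for every type.

For a lag set $B$ of finite measure, let $Y_B=Y$ if no two distinct points of $Y$ form a pair in $B$, and let $Y_B=\emptyset$ otherwise. Put
\[
u_B(y)=1-\prod_{x\in Y_B}\{g_0(x,y)\wedge1\}\one_{B^c}(x,y),
\]
and let $\mu_B$ be the law of $(Y_B,u_B)$. We mark its associated quantities with the subscript $B$, and leave those of $\mu^*$ unmarked. Then
\begin{equation}\label{eq:mono}
\pi_B\le\pi\le|H|g_0,\qquad a_B(x)-w_B(x,y)\le a(x)-w(x,y),
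\end{equation}
and both left-hand sides vanish on $B$. In particular, $\Phi(\mu^*)$ and $\Phi(\mu_B)$ lie in $V_0$.

Let $|B|\to0$. The probability that $Y_B\ne Y$ is at most $C|H|\,\|g_0\one_B\|_1$, which tends to zero. When $Y_B=Y$, we have $\|u_B-u_Y\|_1\le K|B|$. Since $|Y|$, $\|u_Y\|_1$ and $\|u_B\|_1$ stay bounded, it follows that $a_B\to a$, $\bar u_B\to\bar u$, $s_B\to s$ in $L^1\cap L^\infty$, and $w_B\to w$ in $L^1$.

Put $e_B=\{\Phi_0(\mu_B)-\Phi_0(\mu^*)\}_+$. By \eqref{eq:Phi2}, $\|e_B\|_1\to0$. By \eqref{eq:Phi1} and \eqref{eq:mono}, $e_B\le o(1)g_0$. Thus
\begin{equation}\label{eq:offB}
\Phi(\mu_B)\le\Phi(\mu^*)+e_B,\qquad\|e_B\|\to0 .
\end{equation}
Moreover, $s_B(x,y)\le\{\bar u_B(x)+\bar u_B(y)\}/2$, because $0\le u_B\le1$. For small $|B|$, we conclude that
\begin{equation}\label{eq:onB}
\Phi(\mu_B)=g_0\{s_B-a_B(x)-a_B(y)\}\le-g_0\qquad\text{on }B .
\end{equation}

\emph{Step 4: conclusion.}

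Let $f\in V_0$. By scaling, we may assume $|f|\le g_0$. Put $f^*=\{\Phi(\mu^*)-f\}_+$ and fix $\tau>0$. The set $\{f^*>\tau g_0\}$ has finite measure, since it is contained in $\{g_0<1/2\}\cup\{f^*>\tau/2\}$. Hence $B=B_n=\{f^*>\tau g_0\}\setminus G_n$ satisfies $|B|\to0$. Write
\[
f=\Phi(\mu_B)+\{f-\Phi(\mu_B)\}\one_{G_n}+\{f-\Phi(\mu_B)\}_+\one_{G_n^c}-r_n,
\qquad r_n=\{\Phi(\mu_B)-f\}_+\one_{G_n^c}.
\]
The first three terms lie in $\cT$, by Lemma~\ref{lem:surgery} and Steps 1 and 2. For large $n$, \eqref{eq:onB} gives $r_n=0$ on $B$, and then \eqref{eq:offB} gives $r_n\le f^*\one_{G_n^c\setminus B}+e_B$. Therefore
\[
\|r_n\|\le\tau+\|f^*\one_{G_n^c}\|_1+\|e_B\|=\tau+o(1).
\]
Since $\tau$ is arbitrary and $\cT$ is closed, $f\in\cT$.
\end{proof}

The third family covers a full ball of $V$, up to a quadratic error.

\begin{lemma}\label{lem:ball}
There is an $f_1\in V_0$ with the following property. For every $f\in V$ with $\|f\|\le c/4$, there is a measure $\mu_f$ with $\epsilon(\mu_f)+\|\pi\|\le C$ and
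\[
\|\Phi(\mu_f)-(\nu+f_1+f)\|\le C\|f\|^2 .
\]
\end{lemma}

\begin{proof}
The lag set $S=\{g_0<1/2\}\cup\{g>2\}$ has finite measure, and $g\one_S\in V$. The measure $\mu_f$ is the sum of two parts.

For the first part, draw $Y=\{x,y\}$ from $\mathsf d_{(g+f)\one_S}$ and include both $(Y,u_Y)$ and $(\emptyset,u_Y)$. Also draw $Y=\{x,y\}$ from $\mathsf d_{(g-f)\one_S}$ and include both $(\{x\},u_Y)$ and $(\{y\},u_Y)$. For a given $Y$, these two pairs of surgeries make equal contributions to $a$, $s$ and $w$. Hence $a$, $s$ and $w$ do not depend on $f$, while $\pi=(g+f)\one_S$.

For the second part, let $x_i$ be the point of type $i$ at the origin. Put $u_i=u_{\{x_i\}}$ and $\theta_i(y)=(f\one_{S^c})(x_i,y)$. Give mass $\rho_i/2$ to each of
\[
(\{x_i\},\,u_i-\theta_i)\qquad\text{and}\qquad(\emptyset,\,u_i+\theta_i).
\]
Wherever $\theta_i\ne0$, we have $0\le u_i\le1/2$ and $|\theta_i|\le2\|f\|\le c/2\le g_0(x_i,\cdot)$. So these are surgeries. Compared with the case $f=0$, $a$ is unchanged, $w$ changes by $-\frac12f\one_{S^c}$, and $s$ changes by $\sum_i\rho_i\int\theta_i(x-z)\theta_i(y-z)\,dz$. The last change is $O(\|f\|^2)$ in $L^1\cap L^\infty$.

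The bound on $\epsilon(\mu_f)+\|\pi\|$ is immediate. Adding the two parts gives $\|\Phi(\mu_f)-\Phi(\mu_0)-f\|\le C\|f\|^2$. Finally,
\[
f_1:=\Phi(\mu_0)-\nu=g_0\one_S-\nu\one_{S^c}+\Phi_0(\mu_0)
\]
belongs to $V_0$, because $\nu\le2\le4g_0$ outside $S$.
\end{proof}

\subsection{From approximate to exact realization}

Fix $\tau\in(0,c/4]$ so small that the error in Lemma~\ref{lem:ball} is at most $\tau/4$ when $\|f\|\le\tau$. Apply Lemma~\ref{lem:surgery} to $t\mu_f$, Lemma~\ref{lem:tangent} to $-f_1$, and Lemma~\ref{lem:burst} with $\gamma=3-t$. As $t\downarrow0$, uniformly over $\|f\|\le\tau$,
\[
\dist\big(t(\nu+f_1+f),\cC\big)\le\frac{t\tau}4+O(t^2),\qquad
\dist(-tf_1,\cC)=o(t),\qquad
\dist\big((3-t)\nu,\cC\big)=0 .
\]
The average of these three kernels is $\nu+tf/3$. By convexity, its distance from $\cC$ is less than $t\tau/6$ for a small fixed $t$. Put $\delta=t\tau/3$. We have shown that, for every $f\in V$ with $\|f\|\le\delta$, there is an $f'$ with
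\[
\nu+f'\in\cC\qquad\text{and}\qquad\|f-f'\|\le\delta/2 .
\]

We finish with the series argument of the open mapping theorem (cf.\ \citealp{Jam}). Set $r_0=0$. Given $r_n$ with $\|r_n\|\le\delta/2$, choose $f_n'$ as above for $f=2r_n$, and set $r_{n+1}=2r_n-f_n'$. Then $\|f_n'\|\le3\delta/2$ and
\[
\sum_{n\ge0}2^{-n-1}f_n'=\sum_{n\ge0}\big(2^{-n}r_n-2^{-n-1}r_{n+1}\big)=0 .
\]
Hence $\nu=\sum_{n\ge0}2^{-n-1}(\nu+f_n')$ belongs to $\cC$. That is, $(\rho,g)$ has a stationary realization. \hfill$\Box$

\section{Proof of Proposition \ref{prop:nonint}}\label{app:nonint}

Let $\phi$ and $\xi$ be smooth even probability densities. Take $\phi$ supported in the ball of radius $1/100$, and $\xi$ positive exactly on the open ball of radius $1/4$. Set
\[
g(r)=\sum_{j\in\Z^d}(\phi*\phi)(r-j)+(\xi*\xi)(r).
\]

Given a bounded window $D$, let $H$ be a cube containing its $1/4$-neighbourhood. Let $U$ be uniform on $[0,1]^d$ and let $U'$ be uniform on $H$. Define a random field by
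\[
\Lambda=\begin{cases}
\frac K{K-1}\sum_{j\in\Z^d}\phi(\cdot-j-U)&\text{with probability }(1-1/K)^2,\\[2pt]
K\xi(\cdot-U')&\text{with probability }|H|/K^2,\\[2pt]
0&\text{otherwise},
\end{cases}
\]
where $K$ is so large that the first two probabilities add up to at most one. For $x,y\in D$, we have $\Ex\Lambda(x)=1$ and $\Ex\Lambda(x)\Lambda(y)=g(x-y)$. The Cox process driven by $\rho\Lambda$ therefore realizes $(\rho,g)$ on $D$.

Suppose that a stationary realization exists. With positive probability, it has points $x,y$ with $1/10<\|x-y\|<1/2$. A stationary point process is almost surely empty or unbounded, so on this event there is a third point $z$ at distance greater than one from both. By the support of $g$, the vectors $x-z$ and $y-z$ are within $1/50$ of $\Z^d$. Then $x-y$ is within $1/25$ of $\Z^d$, which is a contradiction. \hfill$\Box$

\end{document}
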